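# NONLINEAR CONDITIONING BEYOND THE FIRST ORDER: ALMOST EVERYWHERE TAYLOR EXPANSIONS OF MINIMIZERS OF COMPOSITE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finite dimensional minimization problems in which a semialgebraic function is composed with data of class $C^s$. Suppose that a continuous branch of local minimizers satisfies a uniform conditioning inequality that makes it hölderian with exponent $1/m$, where $s>m$ and the exponents are rational. We prove that the branch has, at almost every value of the parameter, a Taylor expansion with remainder of order $s/m$. This order is optimal, and so are our bounds on the measure of the set where polynomial approximation is poor.

## 1. INTRODUCTION

Two theories describe how the solution of a minimization problem depends on its data. Under nondegeneracy assumptions (independent active constraints, strict complementarity, a second order sufficient condition), the implicit function theorem makes the solution nearly as smooth as the data, see Fiacco [8]. Attouch and Wets [1] showed that a quantitative estimate requires much less. A growth condition at the minimizer and a bound on the epi-distance give a Hölder inequality, and its exponent cannot be improved, even for the projection on a segment.

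One aim of [1] was to estimate the rate of convergence of approximation schemes. For that purpose a Hölder inequality is a weak tool: with exponent $1/2$ it calls for $\epsilon^{-2}$ pieces to follow a solution path within $\epsilon$, however smooth the data are. We show here that, for the usual finite dimensional problems, conditioning alone yields *smoothness of high order* outside small sets of parameters. We determine both the order and the size of these sets.

Hölder estimates and directional expansions at a given parameter are treated by Bonnans and Shapiro [3] and by Gfrerer and Klatte [9]. Robinson [16] gave a strongly convex quadratic program with smooth data that satisfies Slater's condition and whose solution is not lipschitzian; Mestres, Allibhoy and Cortés [12] survey what remains true for such programs. When all the data are semialgebraic, solutions are generically analytic, cf. Drusvyatskiy, Ioffe and Lewis [7]. Merely smooth data, however, can be degenerate on a Cantor set of parameters of positive measure.

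The closest results concern polynomial equations. Ghisi and Gobbino [10] found the optimal Sobolev regularity of radicals. Parusiński and Rainer [13] proved that the continuous roots of a monic polynomial of degree $m$ with $C^{m-1,1}$ coefficients belong to $W^{1,q}$ for $q<m/(m-1)$. In [14] they showed that the roots depend continuously, in this norm, on coefficients of class $C^m$. These are first order statements. We know of no counterpart of higher order, for roots or for minimizers.

We study problems of the form

$$\text{minimize } f_t(x):=f(x,\Psi(t,x)),\qquad x\in\mathbf R^n, \tag{1.1}$$

where $t\in[0,1]^N$, the function $f$ is semialgebraic and extended real valued, and $\Psi$ is an arbitrary map of class $C^s$. This covers nonlinear programs, semidefinite programs and complementarity constraints. Let $u(t)$ be a continuous branch of local minimizers with uniform growth of order $p$. Suppose that adding a vector $y$ to $\Psi$ moves $f_t$ by $O(|y|^\beta)$ in epi-distance, uniformly in $t$. The theory of [1] then makes $u$ hölderian with exponent $1/m$, where $m=p/\beta$. We take $p,\beta,s$ rational.

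Our main result is Theorem 4.1. If $s>m$ and $k>s/m$, the set of parameters around which $u$ cannot be approximated within $a$, on a cube of radius $r$, by a polynomial of degree less than $k$, has measure at most

$$C\,(r^s/a^m)^{1/(s-1)}. \tag{1.2}$$

From this we obtain:

- a Taylor expansion with remainder $O(|h|^{s/m})$ at almost every parameter (Theorem 4.2);
- fractional smoothness of order greater than one (Corollary 4.3);
- for $N=1$, an approximation within $\epsilon$ by $O(\epsilon^{-m/s})$ polynomial pieces (Proposition 6.2);
- a Hölder stability estimate, in the mean, for the derivatives of $u$ of every order below $s/m$ (Proposition 6.3).

For instance, let $m=2$ and let the data be $C^\infty$. Then $u$ has expansions of all orders almost everywhere. Outside a set of measure $\epsilon$, the remainder of order $\tau>1/2$ is at most $C\epsilon^{1/2-\tau}|h|^\tau$. This is the bound satisfied by a single square root singularity, although $u$ may have infinitely many. Section 5 shows that (1.2) and the order $s/m$ are optimal. It also shows that (1.2) can fail when $s=m$, which is the smoothness assumed in [13]; that case is not covered here.

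Replacing smooth data by Taylor polynomials in order to use semialgebraic finiteness is the method of Yomdin [17], see also [18]. Integration along a semialgebraic curve, in Proposition 3.3, follows Kurdyka [11]. The passage from local approximation to expansions goes back to Calderón and Zygmund [4] and Campanato [5]. To these we add a representation of the minimizer by penalized value functions, a comparison of their gradients with those of a polynomial model, and a geometric lemma that combines all scales without loss.

## 2. CONDITIONING FOR PARAMETRIZED PROBLEMS

Let $\Omega=[0,1]^N$. We write $|\cdot|$ for the euclidean norm, $B(x,r)$ for the closed ball, $Q(t,r)$ for the cube $t+[-r,r]^N$, and $\delta_D$ for the indicator function of a set $D$.

Throughout, $f:\mathbf R^n\times\mathbf R^d\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous and has a semialgebraic epigraph. The map $\Psi:\mathbf R^N\times\mathbf R^n\to\mathbf R^d$ is of class $C^s$, with $s>1$ rational. By this we mean that its derivatives of order less than $s$ are bounded, and that those of order $\lceil s\rceil-1$ are hölderian with exponent $s+1-\lceil s\rceil$. Only the values of $\Psi$ on a bounded set matter, so a cutoff is understood when needed. We set

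$$f_{t,y}(x)=f(x,\Psi(t,x)+y),\qquad f_t=f_{t,0}.$$

**DEFINITION 2.1** *Let $p\ge1$ and $0<\beta\le1$ be rational, and let $m=p/\beta$. A continuous map $u:\Omega\to\mathbf R^n$ is a* conditioned branch of order $m$ *if $f_t(u(t))$ is finite for all $t$, and there are $\gamma,\kappa,\rho>0$ such that*

$$f_{t,y}(x)\ge f_t(u(t))+\gamma|x-u(t)|^p-\kappa|y|^\beta \tag{2.1}$$

*whenever $t\in\Omega$, $|x-u(t)|\le\rho$ and $|y|\le\rho$.*

For $y=0$, this says that $u(t)$ is a $\varphi$-local minimizer in the sense of [1], with $\varphi(r)=\gamma r^p$. The last term accounts for the epi-distance $\operatorname{haus}_\rho$ of [1]. We need only one property of that distance. If $h$ is lower semicontinuous and $\operatorname{haus}_\rho(g,h)\le\eta$, then for every $(x,\alpha)\in\operatorname{epi}g$ with $|x|,|\alpha|\le\rho$ there is $\tilde x$ such that

$$|x-\tilde x|\le\eta,\qquad h(\tilde x)\le\alpha+\eta. \tag{2.2}$$

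**PROPOSITION 2.2** *Let $u$ be continuous, with $f_t(u(t))$ finite, and suppose that (2.1) holds for $y=0$. Suppose also that, after translating $(u(t),f_t(u(t)))$ to the origin,*

$$\operatorname{haus}_\rho(f_{t,y},f_t)\le\kappa|y|^\beta\qquad\text{for } t\in\Omega,\ |y|\le\rho.$$

*Then $u$ is a conditioned branch of order $p/\beta$.*

**PROOF** Make the translation and put $\eta=\kappa|y|^\beta$. Take $x,y$ so small that $|x|\le\rho/2$, $\gamma|x|^p\le\rho$, $|y|\le\rho$ and $\eta<\min\{1,\rho/2\}$. If $f_{t,y}(x)>\rho$ there is nothing to prove. Otherwise apply (2.2) with $\alpha=\max\{f_{t,y}(x),-\rho\}$. It gives $\alpha\ge\gamma|\tilde x|^p-\eta>-\rho$. Hence

$$f_{t,y}(x)=\alpha\ge2^{1-p}\gamma|x|^p-(\gamma+1)\eta,$$

which is (2.1) with other constants. □

From now on $u$ is a conditioned branch of order $m$. Constants denoted by $C$ depend only on $f$, the dimensions, $s$, a bound for the $C^s$ norm of $\Psi$, the numbers in (2.1), and the exponents named in the statement at hand. The next proposition is the Hölder estimate of [1] in our setting.

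**PROPOSITION 2.3** *For $t,t'\in\Omega$ one has $|u(t)-u(t')|\le C|t-t'|^{1/m}$.*

**PROOF** Suppose that $|u(t)-u(t')|\le\rho$ and that $|t-t'|$ is small. Use (2.1) with $x=u(t')$ and $y=\Psi(t',x)-\Psi(t,x)$, so that $f_{t,y}(x)=f_{t'}(u(t'))$. Adding the symmetric inequality gives

$$\gamma|u(t)-u(t')|^p\le C|t-t'|^\beta.$$

When $|t-t'|$ is below a fixed threshold, this forces $|u(t)-u(t')|<\rho$. By continuity along the segment $[t,t']$, the initial supposition is then automatic. Longer segments are cut into a bounded number of short ones. □

We now recover $u$ from optimal values, by combining linear perturbation with penalization. Fix $0<\omega_0\le\min\{1/5,\rho/2\}$ so small that $\Psi$ varies by at most $\rho/2$ on every set $Q(t,\omega_0)\times B(x,\omega_0)$. Let $e_0=0$ and let $e_1,\dots,e_n$ be the standard basis.

Given $t_0\in\Omega$, $a>0$ and $0<\omega\le\omega_0$, put $x_0=u(t_0)$, $z_0=\Psi(t_0,x_0)$, and for $0\le i\le n$,

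$$\Phi_i(x,z)=\delta_{B(x_0,\omega)}(x)+\min_{|\zeta-z_0|\le\rho/2}\Big\{\frac{a^{m-p}}{\kappa}f(x,\zeta)+\frac\gamma\kappa a^{m-1}\langle e_i,x\rangle+|z-\zeta|\Big\}, \tag{2.3}$$

$$V_i(t)=\min_x\Phi_i(x,\Psi(t,x)).$$

Each $\Phi_i$ is proper, lower semicontinuous and semialgebraic, and satisfies

$$\Phi_i(x,z)\le\Phi_i(x,z')+|z-z'|. \tag{2.4}$$

**PROPOSITION 2.4** *If $t\in\Omega\cap Q(t_0,\omega)$ and $|u(t)-x_0|\le\omega$, then for $1\le i\le n$,*

$$\Big|u_i(t)-\frac\kappa\gamma a^{1-m}\big(V_i(t)-V_0(t)\big)\Big|\le\Big(1+\frac\kappa\gamma\Big)a. \tag{2.5}$$

**PROOF** The choice $x=u(t)$, $\zeta=\Psi(t,u(t))$ shows that

$$V_i(t)\le\bar V_i:=\frac{a^{m-p}}\kappa f_t(u(t))+\frac\gamma\kappa a^{m-1}\langle e_i,u(t)\rangle.$$

For any admissible $(x,\zeta)$, inequality (2.1) applies with $y=\zeta-\Psi(t,x)$. Write $|x-u(t)|=aX$ and $|y|=a^mY$. The expression in braces in (2.3), at $z=\Psi(t,x)$, is at least

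$$\bar V_i+a^m\Big[\frac\gamma\kappa(X^p-X)+Y-Y^\beta\Big]\ge\bar V_i-\Big(\frac\gamma\kappa+1\Big)a^m.$$

Thus $0\le\bar V_i-V_i(t)\le(1+\gamma/\kappa)a^m$ for $0\le i\le n$, and (2.5) follows by subtraction. □

Let $P$ be the Taylor polynomial of $\Psi$ at $(t_0,x_0)$, of degree less than $s$. Then

$$|\Psi-P|\le C_1\omega^s,\quad|D(\Psi-P)|\le C_1\omega^{s-1}\qquad\text{on }Q(t_0,2\omega)\times B(x_0,2\omega). \tag{2.6}$$

The *model* of $u$ associated with $(t_0,\omega,a)$ is the semialgebraic map $v:\mathbf R^N\to\mathbf R^n$ given by

$$v_i=\frac\kappa\gamma a^{1-m}(W_i-W_0),\qquad W_i(t)=\min_x\Phi_i(x,P(t,x)). \tag{2.7}$$

By (2.4)–(2.6), at the points $t$ considered in Proposition 2.4,

$$|u(t)-v(t)|\le C(a+a^{1-m}\omega^s). \tag{2.8}$$

## 3. SEMIALGEBRAIC MODELS

For a continuous map $w$ on $\Omega$ and an integer $k\ge1$, let

$$E_k(w;t,r)=\min_{\deg\pi<k}\ \max_{Q(t,r)\cap\Omega}|w-\pi|,$$

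where $\pi$ ranges over polynomial maps. This is a seminorm in $w$, nondecreasing in $r$ and Borel in $t$. Let $\pi_r$ attain the minimum. For $t\in\Omega$ and $r\le1$, the set $Q(t,r)\cap\Omega$ is a box with sides between $r$ and $2r$. Markov's inequality for polynomials therefore gives

$$\begin{aligned}|\partial^\alpha(\pi_r-\pi_{r/2})(t)|&\le Cr^{-|\alpha|}E_k(w;t,r),&&0<r\le1,\\ |\partial^\alpha\pi_r(t)|&\le C\operatorname{diam}w(\Omega),&&1/2<r\le1,\ \alpha\ne0.\end{aligned} \tag{3.1}$$

By a *family* of sets or functions we mean one that depends semialgebraically on finitely many real parameters. We use the following standard facts, see [2] and [6].

(S1) A first order formula applied to families defines a family. If the members of a family are nonempty, a point can be chosen in each of them semialgebraically.

(S2) The members of a family of sets meet each line in a bounded number of intervals, points included. For a family of functions of one variable, each domain splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone.

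(S3) A semialgebraic function on $\mathbf R^N$ is $C^{k+1}$ on a dense open set. A semialgebraic set with empty interior is nowhere dense and has measure zero.

(S4) A semialgebraic function of $r>0$ either vanishes near $0$ or is asymptotic there to a nonzero multiple of a power of $r$.

In this section the constants depend on the family but not on its parameters.

**LEMMA 3.1** *If $T\subset Q(t_0,\ell)$ belongs to a given family and $0<h\le\ell$, then*

$$\operatorname{meas}(T+[-h,h]^N)\le\operatorname{meas}T+Ch\ell^{N-1}.$$

**PROOF** Enlarge $T$ in one coordinate direction at a time. At each stage the set belongs to a family. It therefore meets each line in that direction in a bounded number of intervals, and each of these grows by $2h$. Apply Fubini's theorem. □

For a semialgebraic map $v:\mathbf R^N\to\mathbf R^n$, call a point *regular* if, in a neighborhood of it, $v$ is $C^{k+1}$ and every $\partial^\alpha v_i$ with $|\alpha|\in\{k,k+1\}$ has constant sign ($+$, $-$ or $0$). Let $Z(v)$ be the set of the other points. It has measure zero by (S3), and it ranges over a family when $v$ does.

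**LEMMA 3.2** *There is $c_0=c_0(N,n,k)$ such that, if $A\ge2$ and $Q(t,Ar)\subset\Omega\setminus Z(v)$, then*

$$E_k(v;t,r)\le c_0A^{-k}E_k(v;t,Ar).$$

**PROOF** Let $M=|\partial^\alpha v_i(t')|$ be the largest modulus on $Q(t,r)$ of a derivative of order $k$ of a component of $v$. Taylor's formula gives $E_k(v;t,r)\le CMr^k$.

On $Q(t,Ar)$ the function $\partial^\alpha v_i$ and its first partial derivatives have constant signs. Hence $|\partial^\alpha v_i|\ge M$ on one of the cubes of side $Ar/2$ that have $t'$ as a vertex. In that cube, take the mixed difference of $v_i$ of order $\alpha$ with step $Ar/(2k)$. Its modulus is at least $M(Ar/(2k))^k$. It is also at most $2^kE_k(v;t,Ar)$, because the difference annihilates polynomials of degree less than $k$. □

Estimate (2.8) is too weak when $\omega^s$ is much larger than $a^m$. In that range we compare gradients instead of values. What matters is that the exceptional set below depends on the polynomial $P$ and not otherwise on $\Psi$.

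**PROPOSITION 3.3** *Let $\Phi$ belong to a given family. Suppose that it is proper and lower semicontinuous, satisfies (2.4), and equals $+\infty$ when $x\notin B(x_0,\omega)$. Let $P$ be a polynomial map of degree less than $s$, let $0<\ell\le\omega$, and let $\eta,\lambda>0$. There is a set $T\subset Q(t_0,\ell)$, depending semialgebraically on all these data, such that*

$$\operatorname{meas}T\le C\ell^{N-1}\eta/\lambda \tag{3.2}$$

*and the following holds. For every $C^1$ map $\Psi$ with $|\Psi-P|\le\eta$ and $|D(\Psi-P)|\le\eta/\omega$ on $Q(t_0,2\omega)\times B(x_0,2\omega)$, the locally lipschitzian function*

$$w(t)=\min_x\Phi(x,\Psi(t,x))-\min_x\Phi(x,P(t,x))$$

*satisfies $|\nabla w|\le\lambda$ almost everywhere on $Q(t_0,\ell)\setminus T$.*

**PROOF** Put

$$G(t,x,y)=\Phi(x,P(t,x)+y)-\min_{x'}\Phi(x',P(t,x')).$$

Let $T$ be the set of $t\in Q(t_0,\ell)$ for which there exist $x\in B(x_0,\omega)$, $y\in B(0,\eta)$ and $\mu\in\mathbf R^N$ such that $|\mu|>\lambda$, $|G(t,x,y)|\le\eta$, and

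$$G(t',x',y)\ge G(t,x,y)+\langle\mu,t'-t\rangle-\frac{2\eta}\omega\big(|t'-t|+|x'-x|\big) \tag{3.3}$$

for all $(t',x')$ near $(t,x)$. By (S1), these sets form a family.

Suppose that $w$ is differentiable at $t\in Q(t_0,\ell)$ and that $\mu=\nabla w(t)$ has norm greater than $\lambda$. Let $R=\Psi-P$, let $x$ minimize $\Phi(\cdot,\Psi(t,\cdot))$, and let $y=R(t,x)$. Then $G(t,x,y)=w(t)$. By (2.4), $|w(t)|\le\eta$ and

$$G(t',x',y)\ge w(t')-|R(t',x')-R(t,x)|.$$

This implies (3.3), so $t\in T$.

To prove (3.2), write $T=\bigcup_jT_j$, where in $T_j$ we require in addition that $|\mu_j|>\lambda/\sqrt N$. Fix a line $L$ parallel to the $j$-th axis. Choose $x(t)$ and $y(t)$ semialgebraically for $t\in T_j\cap L$, and set $\phi(t)=G(t,x(t),y(t))$. By (S2), apart from finitely many points, $T_j\cap L$ is the union of a bounded number of open intervals on which $\phi$ and the coordinates of $x$ and $y$ are $C^1$ and monotone.

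For $t'$ near $t$ in such an interval, (2.4) and (3.3) give

$$\phi(t')-\phi(t)\ge\mu_j(t'_j-t_j)-\frac{2\eta}\omega\big(|t'-t|+|x(t')-x(t)|\big)-|y(t')-y(t)|.$$

Let $t'$ tend to $t$ from each side, and denote by a dot the derivative along $L$. We obtain

$$\frac\lambda{\sqrt N}<|\mu_j|\le|\dot\phi|+\frac{2\eta}\omega(1+|\dot x|)+|\dot y|.$$

By monotonicity, the integrals of $|\dot\phi|$, $|\dot x|$ and $|\dot y|$ over the interval are at most $2\eta$, $2n\omega$ and $2d\eta$. Its length is at most $2\omega$. Hence $T_j\cap L$ has length at most $C\eta/\lambda$, and Fubini's theorem gives (3.2). □

The last lemma concerns a set which, seen from each of its own points, lies in a thin set of bounded complexity.

**LEMMA 3.4** *Let $Z\subset\mathbf R^N$ be a Borel set of diameter at most $\ell$, and let $r>0$. Suppose that each $t_0\in Z$ is assigned a set $S(t_0)$, with $\{(t_0,t):t_0\in Z,\ t\in S(t_0)\}$ Borel, in such a way that*

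(i) *$S(t_0)$ contains every $t\in Z$ with $|t-t_0|\ge r$;*

(ii) *$S(t_0)$ meets each line in at most $J$ intervals;*

(iii) *$\int_{S(t_0)}|t-t_0|^{-N}dt\le J$.*

*Then $\operatorname{meas}Z\le C(N,J)\,r\ell^{N-1}$.*

**PROOF** For a unit vector $\xi$, let

$$I(t_0,\xi)=\int_{\{h\in\mathbf R:\ t_0+h\xi\in S(t_0)\}}\frac{dh}{|h|}.$$

By (iii) and polar coordinates, the mean of $I(t_0,\cdot)$ over the sphere is at most a constant $J_1=J_1(N,J)$. By Fubini's theorem and Chebyshev's inequality, there is one direction $\xi$ for which

$$Z'=\{t_0\in Z:I(t_0,\xi)\le2J_1\}$$

carries at least half the measure of $Z$.

Let $F$ be a nonempty finite subset of $Z'$, lying on a line parallel to $\xi$, with mutual distances at least $r$. Let $t_0\in F$. By (i) and (ii), the numbers $\log|t-t_0|$, for $t\in F\setminus\{t_0\}$, lie in at most $J+1$ intervals of total length at most $2J_1$. Consequently, a sequence of such distances in which each term is at most half the preceding one has at most $J_2=J+1+2J_1/\log2$ terms.

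Set $F_0=F$. As long as $F_i$ has diameter $d_i>0$, cut its convex hull into four equal intervals, and let $F_{i+1}$ be the part of $F_i$ in the most populated one. The process ends at a singleton $F_\nu=\{t_0\}$, and $\#F\le4^\nu$. For each $i<\nu$, some point of $F_i$ lies at a distance between $d_i/2$ and $d_i$ from $t_0$. Since $d_{i+1}\le d_i/4$, we get $\nu\le J_2$.

Thus $\#F\le4^{J_2}$. It follows that $Z'$ meets every line parallel to $\xi$ in a set of length at most $2r\,4^{J_2}$. Fubini's theorem completes the proof. □

## 4. REGULARITY RESULTS

We write $\sigma=s/m$ and $q_*=m/(s-1)$.

**REGULARITY THEOREM 4.1** *Let $f$ be lower semicontinuous and semialgebraic, let $\Psi$ be of class $C^s$ with $s$ rational, and let $u:[0,1]^N\to\mathbf R^n$ be a conditioned branch of order $m<s$. Let $k>s/m$ be an integer. Then for all $0<r\le1$ and $a>0$,*

$$\operatorname{meas}\{t\in\Omega:E_k(u;t,r)>a\}\le C\Big(\frac{r^s}{a^m}\Big)^{1/(s-1)}. \tag{4.1}$$

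**PROOF** Write $E(t,r)=E_k(u;t,r)$ and

$$\operatorname{osc}(t,\ell)=\max_{Q(t,\ell)\cap\Omega}|u-u(t)|.$$

By Proposition 2.3,

$$E(t,r)\le Cr^{1/m}. \tag{4.2}$$

Since $s>m$ and $km>s$, we can fix a rational $\theta$, a number $q$ and a number $A\ge2$ such that

$$\frac1s<\theta<\frac1m,\qquad1-\frac1m<\frac1q<1-\theta,\qquad\big[A^s(2c_0A^{-k})^m\big]^{1/(s-1)}\le\frac12. \tag{4.3}$$

Then $q>s/(s-1)>q_*$, and $\nu:=1/(q(1-\theta))$ is less than $1$.

Fix $r_0\in(0,1)$. Let $X$ be the least constant, not smaller than $1$, for which (4.1) holds for all $r\in[r_0,1]$ and $a>0$. It is finite by (4.2). We shall bound $X$ independently of $r_0$.

*Step 1: the oscillation of $u$.* Integrating the distribution function up to the level (4.2), we get

$$\int_\Omega E(t,r)^q\,dt\le CXr^{s/(s-1)}r^{(q-q_*)/m}=CXr^{1+q/m},\qquad r_0\le r\le1. \tag{4.4}$$

Summing (3.1) over the radii $2^j\ell\le1$, $j\ge0$, bounds the nonconstant coefficients of $\pi_\ell$ and gives

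$$\operatorname{osc}(t,\ell)\le C\ell\Big(1+\sum_j\frac{E(t,2^j\ell)}{2^j\ell}\Big).$$

Since $1/q+1/m>1$, Minkowski's inequality and (4.4) yield

$$\int_\Omega\operatorname{osc}(t,\ell)^q\,dt\le CX\ell^q,\qquad r_0\le\ell\le1. \tag{4.5}$$

*Step 2: comparison with a model.* Let $r\in[r_0,1]$ and $a>0$. With a constant $c_1$ to be chosen in this step, put

$$\mathcal B=\{t:\ Q(t,Ar)\subset\Omega,\ \ E(t,r)>c_0A^{-k}E(t,Ar)+c_1a\}.$$

Suppose that $t_0\in\Omega$, $\ell$ and $\omega$ satisfy

$$Ar\le\ell,\qquad2\ell\le\omega\le\omega_0,\qquad\operatorname{osc}(t_0,2\ell)\le\omega. \tag{4.6}$$

We claim that $\mathcal B\cap Q(t_0,\ell)$ is contained in a set $S(t_0,\ell,\omega)$ such that

$$\operatorname{meas}S(t_0,\ell,\omega)\le Cr\ell^{N-1}(1+\omega^s/a^m). \tag{4.7}$$

Moreover, this set is the member of a fixed family whose parameters are $t_0$, $u(t_0)$, the Taylor polynomial $P$ at $(t_0,u(t_0))$, and $\ell,\omega,r,a$.

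Let $v$ be the model (2.7). Apply Proposition 3.3 to each $\Phi_i$ on the cube $Q(t_0,2\ell)$, with $\eta=C_1\omega^s$ and $\lambda=a^m/(Ar)$. Call the resulting sets $T^0,\dots,T^n$, and define

$$S(t_0,\ell,\omega)=\Big(T^0\cup\dots\cup T^n\cup\big(Z(v)\cap Q(t_0,2\ell)\big)\Big)+[-Ar,Ar]^N.$$

Then (4.7) follows from (3.2) and Lemma 3.1.

Let $t\in Q(t_0,\ell)$ lie outside this set, with $Q(t,Ar)\subset\Omega$. The cube $Q(t,Ar)$ is contained in $Q(t_0,2\ell)$ and misses $Z(v)$ and all the $T^i$. On this cube each $V_i-W_i$ is within $\sqrt N\,a^m$ of a constant. By (2.5), $u-v$ is therefore within $C_2a$ of a constant. Lemma 3.2 gives

$$E(t,r)\le E_k(v;t,r)+C_2a\le c_0A^{-k}\big(E(t,Ar)+C_2a\big)+C_2a.$$

With $c_1=(1+c_0)C_2$ we conclude that $t\notin\mathcal B$, which proves the claim.

*Step 3: the measure of $\mathcal B$.* Define $H$ by $a^m=H^{s-1}r$, so that $r/H=(r^s/a^m)^{1/(s-1)}$. We show that

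$$\operatorname{meas}\mathcal B\le CX^\nu\,r/H. \tag{4.8}$$

If $\mathcal B$ is nonempty, then $H\le C$ by (4.2). Decreasing $a$ enlarges $\mathcal B$, so at the cost of a constant factor we may assume that $H\le\omega_0/2$. We may also assume that $H>2Ar$, since (4.8) is otherwise trivial. Put

$$\omega(\ell)=2H(\ell/H)^\theta,\qquad\ell_j=2^jAr\quad(0\le j\le j_*),$$

where $H/2<\ell_{j_*}\le H$. Note that $2\ell\le\omega(\ell)\le\omega_0$ for $\ell\le H$.

For $t\in\mathcal B$, let $j(t)$ be the least $j<j_*$ such that $\operatorname{osc}(t,4\ell_j)>\omega(\ell_j)$, and let $j(t)=j_*$ if there is none. Let $\mathcal B_j=\{t\in\mathcal B:j(t)=j\}$. For given $j$, divide $\Omega$ into equal cubes $D$ of diameter between $\ell_j/2$ and $\ell_j$. We first prove that

$$\operatorname{meas}(\mathcal B_j\cap D)\le C\,\frac r{\ell_j}\operatorname{meas}D. \tag{4.9}$$

This is trivial for $j=0$. Let $j\ge1$ and $t_0\in\mathcal B_j\cap D$. If $\ell_i\le\ell\le\ell_{i+1}$ with $i<j$, then

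$$\operatorname{osc}(t_0,2\ell)\le\operatorname{osc}(t_0,4\ell_i)\le\omega(\ell_i)\le\omega(\ell).$$

So (4.6) holds with $\omega=\omega(\ell)$ for every $\ell\in[\ell_0,\ell_j]$. Define

$$S(t_0)=\big\{t:\ \ell_0\le|t-t_0|\le\ell_j,\ \ t\in S(t_0,\ell,\omega(\ell))\text{ for all }\ell\in[\,|t-t_0|,\ell_j]\big\}.$$

Since the exponents are rational, (S1) shows that $S(t_0)$ belongs to a fixed family, with parameters that depend continuously on $t_0$. This gives the measurability required in Lemma 3.4, as well as its condition (ii). Condition (i) holds by Step 2, for $Z=\mathcal B_j\cap D$ and with $\ell_0$ in place of $r$.

For condition (iii), observe that the part of $S(t_0)$ where $\ell_{i-1}\le|t-t_0|\le\ell_i$ lies in $S(t_0,\ell_i,\omega(\ell_i))$. By (4.7), and because $\theta s>1$,

$$\int_{S(t_0)}\frac{dt}{|t-t_0|^N}\le C\sum_{i=1}^j\Big[\frac r{\ell_i}+\Big(\frac{\ell_i}H\Big)^{\theta s-1}\Big]\le C.$$

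Lemma 3.4 now gives (4.9).

If $j<j_*$ and $D$ meets $\mathcal B_j$, then $\operatorname{osc}(t,5\ell_j)>\omega(\ell_j)/2$ at every $t\in D$. By (4.5) and Chebyshev's inequality, the cubes that meet $\mathcal B_j$ have total measure at most

$$C\min\{1,\ X(\ell_j/H)^{1/\nu}\}.$$

This bound also holds for $j=j_*$, since $\ell_{j_*}>H/2$. Together with (4.9) it yields

$$\operatorname{meas}\mathcal B\le C\,\frac rH\sum_j\frac H{\ell_j}\min\{1,\ X(\ell_j/H)^{1/\nu}\}.$$

Split the sum at $\ell_j/H=X^{-\nu}$. As $\nu<1$, both parts are geometric sums bounded by $CX^\nu$. This proves (4.8).

*Step 4: conclusion.* Let $b=2c_1a$ and $\Theta=(r^s/b^m)^{1/(s-1)}$. We may assume that the set $\{E(\cdot,r)>b\}$ is nonempty, and then $r\le C\Theta$ by (4.2). Each of its points $t$ falls in one of three classes.

- The cube $Q(t,Ar)$ is not contained in $\Omega$. These points have measure at most $2NAr\le C\Theta$.
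- The point $t$ belongs to $\mathcal B$. These points have measure at most $CX^\nu\Theta$, by (4.8).
- We have $Ar\le1/2$ and $E(t,Ar)>bA^k/(2c_0)$. These points have measure at most $X\Theta/2$, by the definition of $X$ and (4.3).

Since $b>0$ and $r\in[r_0,1]$ are arbitrary, $X\le X/2+CX^\nu$. Hence $X\le C$, independently of $r_0$. □

For $\tau>0$, let $M_\tau(t)$ be the infimum of the numbers $M$ for which some polynomial map $\pi$ of degree less than $\tau$ satisfies

$$|u(t')-\pi(t')|\le M|t'-t|^\tau\qquad\text{for all }t'\in\Omega.$$

Thus $M_1(t)$ is a condition number of the problem at $t$, and the $M_\tau(t)$ are its analogues of higher order. When $M_\tau(t)$ is finite the polynomial is unique, and we write $D^ju(t)=D^j\pi(t)$ for $j<\tau$.

**THEOREM 4.2** *Under the assumptions of Theorem 4.1:*

a) *for $1/m<\tau<s/m$ and $\lambda>0$,*

$$\operatorname{meas}\{t\in\Omega:M_\tau(t)>\lambda\}\le C\lambda^{-1/(\tau-1/m)}; \tag{4.10}$$

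b) *$M_{s/m}(t)$ is finite for almost every $t\in\Omega$.*

**PROOF** a) Let $r_j=2^{-j}$ and $\Sigma(t)=\sum_{j\ge0}r_j^{-\tau}E(t,r_j)$. Suppose that $\Sigma(t)$ is finite. By (3.1), for $|\alpha|<\tau$ the vectors $\partial^\alpha\pi_{r_j}(t)$ converge, with an error at most $Cr_j^{\tau-|\alpha|}\Sigma(t)$. For $|\alpha|\ge\tau$ they are bounded by $Cr_j^{\tau-|\alpha|}(1+\Sigma(t))$. The polynomial $\pi$ formed with the limits therefore satisfies $|u-\pi|\le Cr_j^\tau(1+\Sigma(t))$ on $Q(t,r_j)\cap\Omega$ for every $j$. Hence $M_\tau\le C(1+\Sigma)$.

Fix $0<\epsilon\le1$ and let $\eta=(\sigma-\tau)/2$. By (4.2), the terms of $\Sigma$ with $r_j>\epsilon$ add up to at most $C\epsilon^{1/m-\tau}$. For $r_j\le\epsilon$, Theorem 4.1 gives

$$\operatorname{meas}\big\{E(\cdot,r_j)>\epsilon^{1/m}(r_j/\epsilon)^{\tau+\eta}\big\}\le C\epsilon\,(r_j/\epsilon)^{\eta q_*}.$$

The union of these sets has measure at most $C\epsilon$, and outside it $\Sigma\le C\epsilon^{1/m-\tau}$. This is (4.10).

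b) Almost every $t_0$ has two properties. First, $M_1(t_0)$ is finite: this follows from a) if $m>1$, and from Proposition 2.3 if $m=1$. Second,

$$\liminf_j\,r_j^{-\sigma}E(t_0,r_j)<\infty.$$

This follows from Fatou's lemma, because (4.1) says that $\operatorname{meas}\{E(\cdot,r)>\lambda r^\sigma\}\le C\lambda^{-q_*}$.

Fix such a point, and choose $K\ge1$ with $\operatorname{osc}(t_0,r)\le Kr$ for all $r$. For small $r$, let $v_r$ be the model associated with $(t_0,Kr,r^\sigma)$. By (2.8), $|u-v_r|=O(r^\sigma)$ on $Q(t_0,r)\cap\Omega$. Hence, for every integer $l\ge1$,

$$r^{-\sigma}E_l(u;t_0,r)=r^{-\sigma}E_l(v_r;t_0,r)+O(1).$$

The first term on the right is a semialgebraic function of $r$. By (S4), the left side is therefore bounded near $0$ as soon as it is $O(\log(1/r))$ along one sequence tending to $0$.

With $l=k$ this gives $E(t_0,r)=O(r^\sigma)$. By (3.1), we then have $|\partial^\alpha\pi_{r_j}(t_0)|=O(j\,r_j^{\sigma-|\alpha|})$ for $|\alpha|\ge\sigma$. Discarding these terms shows that $E_l(u;t_0,r_j)=O(j\,r_j^\sigma)$ for $l=\lceil\sigma\rceil$. The same principle now gives $E_l(u;t_0,r)=O(r^\sigma)$.

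Finally, apply (3.1) with $l$ in place of $k$. Only indices $|\alpha|<\sigma$ occur, so the coefficients converge with error $O(r_j^{\sigma-|\alpha|})$. As in a), the limit polynomial shows that $M_\sigma(t_0)$ is finite. □

Let $\Delta_h^k$ denote the $k$-th difference with step $h\in\mathbf R^N$. Its norms are taken over the set of $t\in\Omega$ such that $t+kh\in\Omega$.

**COROLLARY 4.3** *Under the assumptions of Theorem 4.1, for $0<q<\infty$ with $q\ne m/(s-1)$, and for $k|h|\le1$,*

$$\|\Delta_h^ku\|_{L^q}\le C|h|^\tau,\qquad\tau=\min\Big\{\frac sm,\ \frac1m+\frac1q\Big\}. \tag{4.11}$$

*For $q\ge1$ this means that $u$ belongs to the Besov space $B^\tau_{q,\infty}$. In particular, if $s>m+1$, then $\nabla u\in W^{\alpha,1}$ for every $0<\alpha<1/m$.*

**PROOF** We have $|\Delta_h^ku(t)|\le2^kE(t,k|h|)$. For $q>q_*$, the computation (4.4) applies with $X\le C$. For $q<q_*$, integrate the bound $\operatorname{meas}\{E(\cdot,r)>\lambda r^\sigma\}\le\min\{1,C\lambda^{-q_*}\}$. The last assertion is the case $q=1$. □

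**REMARK 4.4** Some structural assumption on $f$ is necessary. If $F$ is any hölderian function with exponent $1/m$, then $f=\delta_{\{x=F(z)\}}$ and $\Psi(t,x)=t$ satisfy (2.1) with $u=F$, $p=1$ and $\beta=1/m$. For $m>1$ such an $F$ can be nowhere differentiable.

## 5. EXAMPLES

In this section $N=1$. Our lower bounds rest on one observation. Suppose that a function vanishes on one half of $[t_1-r/2,t_1+r/2]\subset\Omega$ and reaches the value $b$ on the other half. A polynomial of degree less than $k$ that is small on one half is small on the whole interval. Therefore

$$E_k(\cdot\,;t,r)\ge c(k)\,b\qquad\text{for }|t-t_1|\le r/2. \tag{5.1}$$

**EXAMPLE 5.1** Given $p$ and $\beta$, let $m=p/\beta$, $n=d=1$, and

$$f(x,z)=|x^m-z_+|^\beta\quad\text{for }x\ge0,\qquad f(x,z)=+\infty\quad\text{for }x<0.$$

For any $\Psi=\Psi(t)$, the minimizer is $u=(\Psi_+)^{1/m}$. Since $|x^m-u^m|\ge|x-u|^m$ for $x,u\ge0$, inequality (2.1) holds with $\gamma=\kappa=1$.

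a) *The bound (4.1) is attained.* Let $1/H$ be a positive integer and $\Psi(t)=H^s\sin(2\pi t/H)$. The $C^s$ norm of $\Psi$ is bounded independently of $H$. For $r\le H/4$, apply (5.1) at each interior zero of $\Psi$. With $a=c(H^{s-1}r)^{1/m}$ we obtain

$$\operatorname{meas}\{E_k(u;\cdot,r)>a\}\ge r/H=c'(r^s/a^m)^{1/(s-1)}.$$

With $h=H/(4k)$ we also have $\|\Delta_h^ku\|_{L^q}\ge c\,h^{s/m}$. So the exponent $s/m$ in (4.11) cannot be raised.

b) *The exponent in (4.10) is optimal.* Let $\Psi(t)=t-1/2$. Near $t=1/2-\epsilon$ the function $u$ vanishes, and so does its Taylor polynomial. Evaluation at $1/2+\epsilon$ gives $M_\tau(t)\ge2^{-\tau}\epsilon^{1/m-\tau}$. Moreover $|\Delta_h^ku|\ge(h/2)^{1/m}$ on an interval of length $h/2$. So the exponent $1/m+1/q$ in (4.11) cannot be raised either.

c) *The order $s/m$ in Theorem 4.2 is optimal.* Construct a Cantor set $F$ by removing, at step $j\ge1$, the middle fraction $(j+1)^{-2}$ of each remaining interval. Then $\operatorname{meas}F=1/2$. On each removed interval $I$, let $\Psi$ be a fixed smooth bump, rescaled to have support in $I$ and height $|I|^s$. Let $\Psi=0$ elsewhere. Then $\Psi$ is of class $C^s$.

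Let $t\in F$ and suppose that $M_\tau(t)$ is finite. The Taylor polynomial at $t$ is zero, because $u$ vanishes on the perfect set $F$. But within distance $2^{1-j}$ of $t$, the function $u$ reaches the value $c(2^{-j}j^{-2})^{s/m}$. Hence $\tau\le s/m$.

**EXAMPLE 5.2** For $m=2$, the bound (4.1) is already attained by the projection on a moving segment, which is the setting of [1, Example 5.4]. Let $f(x,z)=|x|^2$ if $x\in\mathbf R^2$ lies on the segment from $(0,1)$ to $(z_1,1-z_2)$, and $f(x,z)=+\infty$ otherwise. The objective is strongly convex and the segment depends on $z$ in a lipschitzian way. So (2.1) holds with $p=2$ and $\beta=1$, uniformly for bounded data.

With $H$ and $r$ as in Example 5.1 a), put $b=(H^{s-1}r)^{1/2}$ and $\Psi(t)=(b,H^s\sin(2\pi t/H))$. Then

$$u_1=b\min\Big\{1,\ \frac{(\Psi_2)_+}{b^2+\Psi_2^2}\Big\}.$$

This vanishes on one side of each zero of $\Psi_2$, and is at least $b/2$ at distance $r/2$ on the other side. By (5.1), $\operatorname{meas}\{E_k(u;\cdot,r)>cb\}\ge r/H$.

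**EXAMPLE 5.3** Estimate (4.1) fails for $s=m>1$. Let $\chi(t)=t\sin(\log t)$ for $t>0$, and $\chi(0)=0$. This function is lipschitzian with constant at most $2$. Take $n=d=2$ and

$$f(x,z)=\big(3|x_1^m-z_1|+|x_2^m-(z_2)_+|\big)^\beta\quad\text{for }x_1,x_2\ge0,$$

with $f=+\infty$ elsewhere. The map $\Psi(t,x)=\big(t,\chi((x_1)_+^m)\big)$ is of class $C^m$ in the sense of Section 2. For $x_1,x_2\ge0$,

$$f_t(x)^{1/\beta}\ge|x_1^m-t|+|x_2^m-\chi(t)_+|.$$

Hence $u(t)=(t^{1/m},\chi(t)_+^{1/m})$ is a conditioned branch of order $m$.

At each zero $t_j=e^{-\pi j}$ of $\chi$ we have $|\chi'(t_j)|=1$. Applying (5.1) at the interior zeros with $t_j\ge Cr$ gives, for small $r$,

$$\operatorname{meas}\{E_k(u;\cdot,r)>cr^{1/m}\}\ge c\,r\log(1/r),$$

whereas (4.1) would give $Cr$.

## 6. APPLICATION TO NONLINEAR PROGRAMMING AND APPROXIMATION

Consider the program

$$\text{minimize }g_0(t,x)\quad\text{subject to}\quad x\in C_t:=\{x:g(t,x)\in K\}, \tag{6.1}$$

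where $g_0$ and $g$ are of class $C^s$ and $K$ is closed and semialgebraic. The exponents $p,\beta,s$ are as in Section 2.

**PROPOSITION 6.1** *Let $u(t)\in C_t$ be continuous on $\Omega$. Suppose that for some $\gamma,\kappa,\rho>0$, all $t\in\Omega$ and all $x\in B(u(t),\rho)$, the following hold:*

(i) **growth:** *$g_0(t,x)\ge g_0(t,u(t))+\gamma|x-u(t)|^p$ if $x\in C_t$;*

(ii) **error bound:** *$d(x,C_t)\le\kappa\,d(g(t,x),K)^\beta$.*

*If $s>m=p/\beta$, then Theorems 4.1 and 4.2 and Corollary 4.3 apply to $u$.*

**PROOF** Take $\Psi=(g_0,g)$ and $f(x,z_0,z)=z_0+\delta_K(z)$. Let $x$ be near $u(t)$, let $y$ be small, and suppose that $f_{t,y}(x)$ is finite. Then $d(g(t,x),K)\le|y|$. By (ii) there is $\tilde x\in C_t$ with $|x-\tilde x|\le\kappa|y|^\beta$, and hence $f_t(\tilde x)\le f_{t,y}(x)+C|y|^\beta$. This is (2.2), and (2.1) follows as in Proposition 2.2. □

If $K$ is convex and Robinson's constraint qualification holds along the branch, then (ii) holds with $\beta=1$, by [15] and the compactness of $\Omega$. Convex programs of this kind with a uniformly strongly convex objective thus have $m=2$. No assumption is made on complementarity or on the uniqueness of multipliers.

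The choice $g_0=0$, $K=\{0\}$, $p=1$ gives an implicit function theorem for equations whose Jacobian may be singular. Its hypothesis is the uniform estimate $|x-u(t)|\le\kappa|g(t,x)|^{1/m}$ near the branch, with $m<s$.

We next count the pieces needed to follow a solution path. The Hölder estimate alone gives $O(\epsilon^{-m})$.

**PROPOSITION 6.2** *Under the assumptions of Theorem 4.1, let $N=1$ and $0<\epsilon\le1$. Starting from $[0,1]$, bisect every interval on which $u$ is not within $\epsilon$ of a polynomial map of degree less than $k$. The process stops with at most $C\epsilon^{-m/s}$ intervals.*

**PROOF** If an interval of length $r$ is bisected, then $E_k(u;t,r)>\epsilon$ at each of its points. By (4.1), the number of such intervals is at most

$$\min\{1/r,\ C(r/\epsilon^m)^{1/(s-1)}\}.$$

Sum over dyadic $r$, using the first bound for $r\ge\epsilon^{m/s}$ and the second for smaller $r$. □

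Finally, a uniform estimate between two solutions carries over to their derivatives.

**PROPOSITION 6.3** *Let $u$ and $\tilde u$ be conditioned branches of two problems, both satisfying the assumptions of Theorem 4.1 with the same $s$ and $m$. Suppose that $|u-\tilde u|\le\epsilon\le1$ on $\Omega$. Then for every integer $1\le j<s/m$ and every $0<q<s/(j(s-1))$,*

$$\|D^ju-D^j\tilde u\|_{L^q(\Omega)}\le C\epsilon^{1-jm/s}. \tag{6.2}$$

**PROOF** Since $q_*<s/(j(s-1))$, we may assume that $q>q_*$. Let $w=u-\tilde u$. By (3.1) and the proof of Theorem 4.2 a), for almost every $t$,

$$|D^jw(t)|\le C\epsilon+C\sum_rr^{-j}E_k(w;t,r),$$

where the sum runs over dyadic $r\le1$. We have $E_k(w;t,r)\le\epsilon$, so the terms with $r\ge\epsilon^{m/s}$ add up to at most $C\epsilon^{1-jm/s}$.

Since $E_k$ is a seminorm, $w$ satisfies (4.1). Integrating the distribution function up to the level $\epsilon$ gives

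$$\|r^{-j}E_k(w;\cdot,r)\|_{L^q}\le C\,r^{\frac s{q(s-1)}-j}\,\epsilon^{1-q_*/q}.$$

The exponent of $r$ is positive, and at $r=\epsilon^{m/s}$ the right side equals $C\epsilon^{1-jm/s}$. Summing the norms over $r<\epsilon^{m/s}$, or their $q$-th powers if $q<1$, proves (6.2). □

Whenever [1, Corollary 4.2] applies to the two problems uniformly in $t$, it supplies an $\epsilon$ of the order of their epi-distance raised to the power $1/p$. Estimate (6.2) then gives hölderian stability in the mean, with respect to the epi-distance, for the sensitivities of every order below $s/m$.

The exponents in the last two propositions are optimal. In Example 5.1 a) we have $u(t)=H^{s/m}U(t/H)$ with $U(t)=(\sin2\pi t)_+^{1/m}$. This path oscillates $1/H$ times with amplitude $H^{s/m}$, so following it within $H^{s/m}/3$ takes at least $c/H$ polynomial pieces of degree less than $k$. Moreover, $\|D^ju\|_{L^q}$ is a positive multiple of $H^{s/m-j}$. Comparison with $\tilde u=0$ shows that the exponent in (6.2) cannot be increased.

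## REFERENCES

[1] Attouch, H. and R.J.-B. Wets: Quantitative stability of variational systems: II. A framework for nonlinear conditioning, IIASA Working Paper WP-88-9, Laxenburg, 1988.

[2] Bochnak, J., M. Coste and M.-F. Roy: *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] Bonnans, J.F. and A. Shapiro: *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] Calderón, A.P. and A. Zygmund: Local properties of solutions of elliptic partial differential equations, *Studia Mathematica*, 20(1961), 171–225.

[5] Campanato, S.: Proprietà di una famiglia di spazi funzionali, *Annali della Scuola Normale Superiore di Pisa*, 18(1964), 137–160.

[6] van den Dries, L.: *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[7] Drusvyatskiy, D., A.D. Ioffe and A.S. Lewis: Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optimization*, 26(2016), 513–534.

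[8] Fiacco, A.V.: Sensitivity analysis for nonlinear programming using penalty methods, *Mathematical Programming*, 10(1976), 287–311.

[9] Gfrerer, H. and D. Klatte: Lipschitz and Hölder stability of optimization problems and generalized equations, *Mathematical Programming*, 158(2016), 35–75.

[10] Ghisi, M. and M. Gobbino: Higher order Glaeser inequalities and optimal regularity of roots of real functions, *Annali della Scuola Normale Superiore di Pisa*, 12(2013), 1001–1021.

[11] Kurdyka, K.: On gradients of functions definable in o-minimal structures, *Annales de l'Institut Fourier*, 48(1998), 769–783.

[12] Mestres, P., A. Allibhoy and J. Cortés: Regularity properties of optimization-based controllers, arXiv:2311.13167.

[13] Parusiński, A. and A. Rainer: Optimal Sobolev regularity of roots of polynomials, *Annales Scientifiques de l'École Normale Supérieure*, 51(2018), 1343–1387.

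[14] Parusiński, A. and A. Rainer: On the continuity of the solution map for polynomials, arXiv:2410.01326.

[15] Robinson, S.M.: Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numerical Analysis*, 13(1976), 497–513.

[16] Robinson, S.M.: Generalized equations and their solutions, Part II: Applications to nonlinear programming, *Mathematical Programming Study*, 19(1982), 200–221.

[17] Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen*, 264(1983), 495–515.

[18] Yomdin, Y. and G. Comte: *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.
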